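\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.8in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bbN}{\mathbb N}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbT}{\mathbb T}
\newcommand{\bfC}{\mathbf C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcN}{\mathcal N}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcU}{\mathcal U}
\newcommand{\bx}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\newcommand{\ett}{\mathbf 1}
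\newcommand{\Sig}{\boldsymbol\Sigma^1_2}
\newcommand{\AxM}{\textup{(M)}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Controller-Stopper Games with Right Upper Semicontinuous Barriers:\\ Existence of a Feedback Value Is Independent of ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-horizon, zero-sum controller-stopper games for path-dependent, possibly degenerate SDEs with Lipschitz coefficients. The barrier is Borel, of polynomial growth, and right upper semicontinuous in time. We prove that all such games have a value in universally measurable feedback stopping rules if and only if every $\Sig$ set of reals is Lebesgue measurable. If ZFC is consistent, it neither proves nor refutes this statement. A single Markovian game carries the equivalence: its upper value is $3/4$, while its lower value is $3/4$ if these sets are measurable and $1/2$ otherwise.

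When the coefficients depend only on the control and there is no running reward, we determine exactly which models are affected. They are those with some noise in which two constant controls produce mutually singular laws, and they include the uncertain volatility model.
\end{abstract}

\section{Introduction}
A controller and a stopper face the path-dependent system
\begin{align}\label{eq:sde}
 X^u_s=x_0+\int_0^s a(r,X^u,u_r)dr+\int_0^s\sigma(r,X^u,u_r)dW_r,\quad\forall s\in[0,T].
\end{align}
The controller picks a process $u\in\mcU$ with values in a compact set $U$. The stopper ends the game at a time $\tau$ and is then paid, by the controller, the expected amount
\begin{align*}
 J(u,\tau):=\E\Big[\psi(\tau,X^u)+\int_0^\tau f(s,X^u,u_s)ds\Big].
\end{align*}
If the control has to be announced in advance, the outcome is
\begin{align*}
 V:=\inf_{u\in\mcU}\sup_{\tau\in\mcT}J(u,\tau),
\end{align*}
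where $\mcT$ is the set of stopping times. Otherwise, the stopper can use a non-anticipative strategy, which reacts to the control process, or a feedback rule, which sees only the trajectory of the state. These guarantee
\begin{align*}
 V^S:=\sup_{\tau^S\in\mcT^S}\inf_{u\in\mcU}J(u,\tau^S(u))\qquad\text{and}\qquad V^F:=\sup_{\tau^F\in\mcT^F}\inf_{u\in\mcU}J(u,\tau^F(X^u)),
\end{align*}
respectively. Our feedback rules are universally measurable, and we write $V^B$ for what Borel rules guarantee. Then $V^B\le V^F\le V^S\le V$. The feedback game \emph{has a value} if the supremum and infimum defining $V^F$ can be interchanged. This is the case whenever $V^F=V$.

Perninge established $V^S=V$ in \cite{Per1} and $V^B=V$ in \cite{Per2}, for barriers $\psi$ with c\`adl\`ag paths such that
\begin{align}\label{eq:modulus}
 \psi(t',\bx')-\psi(t,\bx)\le\varpi\big(t'-t+\|\bx'(\cdot\wedge t')-\bx(\cdot\wedge t)\|_T\big),\quad t\le t',
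\end{align}
with one modulus of continuity $\varpi$ on each bounded set of paths. Condition \eqref{eq:modulus} is a uniform version of upper semicontinuity from the right. In classical optimal stopping, right upper semicontinuity of the paths is all that is needed for hitting times to be $\eps$-optimal \cite{ElK}. It is natural to ask whether it is also enough for the game.

We show that for feedback rules the answer depends on the axioms of set theory. Recall that a $\Sig$ set is a projection of the complement of an analytic set, and consider the statement
\begin{center}
\AxM\qquad Every $\Sig$ subset of $[0,1]$ is Lebesgue measurable.
\end{center}
It fails in G\"odel's constructible universe, and it follows from Martin's axiom together with the negation of the continuum hypothesis (see \cite{MS70} and \cite[Chapters 25--26]{Jech}). Hence it is independent of ZFC, provided that ZFC is consistent. Under the Lipschitz and growth conditions of Assumption~\ref{ass}, our main result is that
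\begin{align}\label{eq:main}
 \text{the feedback game has a value for all data with a right upper semicontinuous barrier}\iff\AxM.
\end{align}

\medskip

\textbf{Related literature} Maitra and Sudderth \cite{MaiSud} solved the discrete-time game for Borel data. In continuous time, one-dimensional diffusions were treated in \cite{KarSud}, controlled drift in \cite{KarZam}, and Markovian models with controlled volatility in \cite{BayHua,CCP}. For families of equivalent measures, see also \cite{Tre}. The path-dependent, non-dominated case is due to Nutz and Zhang \cite{NutZha} and Bayraktar and Yao \cite{BayYao}, and was taken up by control randomization in \cite{Per1,Per2}. These four papers all impose a uniform one-sided modulus on the barrier. Both \cite{NutZha} and \cite{BayYao} point to the lack of a measurable selection theorem for stopping times as a central difficulty.

The closest precedent for the appearance of \AxM\ is due to Maitra, Purves and Sudderth \cite{MPS}. They showed that \AxM\ is equivalent to measurability of the optimal return function in all Borel gambling problems with negative, unbounded utility. Measurability of the value of a parametrized game is studied in \cite{PriSud}, and the failure of Borel selection in dynamic programming goes back to \cite{Bla}. Those results concern the measurability of a function. What is undecidable here is a minimax identity, at one initial state, with a bounded reward and a finite horizon.

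\medskip

\textbf{Contribution} The equivalence \eqref{eq:main} shows that the measurability difficulty in the non-dominated game is intrinsic, and it identifies the difficulty exactly. The barrier that we construct is close to those already studied. It is a function of time and the current state, takes three values, and satisfies \eqref{eq:modulus} with a modulus that depends on $(t,\bx)$, although its paths are not c\`adl\`ag. For this barrier $V^B<V^S$ holds outright, so the theorem of \cite{Per2} does not extend to it. We also classify the models with state-independent coefficients and no running reward according to whether they need \AxM.

To locate the boundary of the phenomenon, we record what our argument gives in ZFC alone. Under Assumption~\ref{ass} one always has $V^S=V$. One also has $V^F=V$ if the paths of the barrier are of Baire class one, if the barrier is lower semicontinuous in the state path, or if the laws of the state are dominated. We do not extend the BSDE representation of \cite{Per1}, and the rules we construct are $\eps$-optimal rather than optimal.

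\medskip

\textbf{Outline} Section~\ref{sec:prel} fixes the setting and lists the classical results that we use. The theorems are stated in Section~\ref{sec:main}, where the Markovian game is also described. Section~\ref{sec:proof} contains the proofs.

\section{Preliminaries}\label{sec:prel}
\subsection{Probabilistic setup}
Let $(\Omega,\mcF,\Prob)$ be the completed Wiener space on $[0,T]$, with $d$-dimensional coordinate process $W$ and augmented filtration $\bbF=(\mcF_t)$. The control set $U$ is a non-empty compact subset of a Euclidean space, and $x_0\in\R^d$ is fixed. All arguments take place in ZFC, and each use of \AxM\ is stated.

\subsection{Notations}
\begin{itemize}
 \item $\bfC^d$ is the space of continuous paths $\bx:[0,T]\to\R^d$, with $\|\bx\|_t:=\sup_{s\le t}|\bx(s)|$ and coordinate filtration $\bbC=(\mcC_t)$.
 \item $\bbT_n:=\{k2^{-n}T:0\le k\le 2^n\}$ and $\bbT:=\bigcup_n\bbT_n$. For $y:\bbT\to\R$ and $t\in[0,T]$ we set
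 \begin{align*}
  y_*(t):=\sup_{h>0}\,\inf\{y(r):r\in\bbT\cap(t-h,t]\}.
 \end{align*}
 Thus $y_*(0)=y(0)$, $y_*\le y$ on $\bbT$, and $y_*(t)$ depends only on the values of $y$ up to time $t$.
 \item For $q\in\bbT$, $\bbF^q$ is the augmented filtration of $(W_s-W_q)_{s\ge q}$. The set $\mcU^q$ consists of the $U$-valued, $\bbF^q$-progressive processes on $[q,T]$, and $\mcT^q$ of the $[q,T]$-valued $\bbF^q$-stopping times. Both are Polish spaces under their $L^1$-metrics. We put $\mcU:=\mcU^0$ and $\mcT:=\mcT^0$.
 \item $\mcN:=\bbN^\bbN$ is the Baire space. A subset of a Polish space is \emph{analytic} if it is a projection of a Borel set, \emph{coanalytic} if its complement is analytic, and $\Sig$ if it is a projection of a coanalytic set. It is \emph{universally measurable} if it is measurable for the completion of every Borel probability measure.
 \item A set \emph{separates} $D_1$ from $D_2$ if it contains $D_1$ and is disjoint from $D_2$.
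\end{itemize}

\begin{defn}
$\mcT^S$ is the set of maps $\tau^S:\mcU\to\mcT$ such that $\{\tau^S(u)\le s\}=\{\tau^S(\tilde u)\le s\}$ up to a null set whenever $u=\tilde u$ a.e.\ on $[0,s]\times\Omega$. A map $\tau^F:\bfC^d\to[0,T]$ is \emph{non-anticipative} if $\tau^F(\bx)\le s$ and $\|\bx-\bx'\|_s=0$ imply $\tau^F(\bx')=\tau^F(\bx)$. We let $\mcT^F$ be the set of universally measurable non-anticipative maps, and $\mcT^B$ the subset of Borel ones.
\end{defn}

The elements of $\mcT^B$ are the $\bbC$-stopping times, which are the rules used in \cite{Per2}. For each $\tau^F\in\mcT^F$, the map $u\mapsto\tau^F(X^u)$ belongs to $\mcT^S$.

\subsection{Assumptions}
The following is in force throughout.
\begin{ass}\label{ass}
The maps $a,\sigma,f$ on $[0,T]\times\bfC^d\times U$, valued in $\R^d$, $\R^{d\times d}$ and $\R$, and the barrier $\psi:[0,T]\times\bfC^d\to\R$ are $\bbC$-progressively measurable. There are constants $C,m>0$ such that:
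\begin{enumerate}[i)]
 \item $a$ and $\sigma$ are continuous in $u$, $C$-Lipschitz in $\bx$ for $\|\cdot\|_t$, and bounded by $C(1+\|\bx\|_t)$.
 \item $f$ is continuous in $(\bx,u)$, and $|f(t,\bx,u)|+|\psi(t,\bx)|\le C(1+\|\bx\|_t^m)$.
 \item $\limsup_{s\downarrow t}\psi(s,\bx)\le\psi(t,\bx)$ for all $t<T$ and $\bx\in\bfC^d$.
\end{enumerate}
\end{ass}

\begin{rem}
Without \emph{iii)}, even $V^S=V$ can fail. Take $dX=u\,dt$, $U=[0,1]$, $x_0=0$, $f=0$ and $\varrho(\bx):=\inf\{t:\bx(t)\ne0\}\wedge T$. Let $\psi(t,\bx)=1$ if $0<t\le\varrho(\bx)$ or $\varrho(\bx)=0<t$, and $\psi(t,\bx)=0$ otherwise. For each $u$ we have $J(u,\delta)\to1$ as $\delta\downarrow0$, so $V=1$. Against $u=\ett_{(\delta,T]}$, a strategy $\tau^S$ earns $\Prob[0<\tau^S(0)\le\delta]$, which tends to zero. Hence $V^S=0$.
\end{rem}

\subsection{Preliminary results}
For $q\in\bbT$, $\bx\in\bfC^d$ and $u\in\mcU^q$, let $X^{q,\bx;u}$ equal $\bx$ on $[0,q]$ and follow the dynamics \eqref{eq:sde} on $[q,T]$. Set
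\begin{align*}
 L^{q,\bx;u}_s:=\int_q^sf(r,X^{q,\bx;u},u_r)dr,\qquad G^{q,\bx;u}_s:=\psi(s,X^{q,\bx;u})+L^{q,\bx;u}_s.
\end{align*}
For the original game we write $L^u$ and $G^u$. These processes are optional, and $J(u,\tau)=\E[G^u_\tau]$. The next proposition is standard. It follows from Gr\"onwall's lemma and pathwise uniqueness (cf.\ \cite[Section 2.4]{Per1}).

\begin{prop}\label{prop:sde}
\begin{enumerate}[i)]
 \item For each $k\ge1$ there is a $C_k$ with $\E[\|X^{q,\bx;u}\|_T^k]\le C_k(1+\|\bx\|_q^k)$.
 \item The map $(\bx,u)\mapsto(X^{q,\bx;u},L^{q,\bx;u})$ is continuous from $\bfC^d\times\mcU^q$ into $L^2$, paths being given the supremum norm.
 \item Let $u,\tilde u\in\mcU$. For a.e.\ $\omega$ and all $s$, if $u(\omega)=\tilde u(\omega)$ a.e.\ on $[0,s]$, then $X^u(\omega)=X^{\tilde u}(\omega)$ and $G^u(\omega)=G^{\tilde u}(\omega)$ on $[0,s]$.
\end{enumerate}
\end{prop}

From optimal stopping we need the following (\cite{ElK} and \cite[Appendix I]{DM}). An optional process $G$ with $\sup_t|G_t|\in L^2$ has a Snell envelope. This is an optional process $S\ge G$ such that $S_\varsigma=\esssup_{\tau\ge\varsigma}\E[G_\tau|\mcF_\varsigma]$ for every stopping time $\varsigma$, the family on the right being directed upwards. By Mertens' decomposition, there is for each $q$ a square integrable martingale $M$ with
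\begin{align}\label{eq:mertens}
 M_q=S_q\qquad\text{and}\qquad M\ge S\ge G\ \text{ on }[q,T].
\end{align}
As the filtration is Brownian, $M$ is continuous.

From descriptive set theory we need the following facts about Polish spaces (\cite{Kec} and \cite[Chapter 7]{BS}).
\begin{enumerate}[(D1)]
 \item Analytic sets are universally measurable, and every analytic subset of $Z$ is the projection of a closed subset of $Z\times\mcN$. Universal measurability of functions is preserved by composition and by integration against a Borel kernel.
 \item (Jankov--von Neumann) An analytic subset of a product contains the graph of a universally measurable function defined on its projection.
 \item (Novikov--Kond\^o) A coanalytic subset of a product contains a coanalytic graph with the same projection. The same holds with $\Sig$ in place of coanalytic.
 \item The class $\Sig$ contains the analytic and coanalytic sets. It is closed under countable unions and intersections, and under Borel images and preimages. There is a $\Sig$ set $O\subset\mcN\times[0,1]$ whose sections are all the $\Sig$ subsets of $[0,1]$.
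 \item (Arsenin--Kunugui) A Borel subset of a product whose sections are $\sigma$-compact has a Borel projection.
 \item (Lusin--Sierpi\'nski) For a coanalytic set $B\subset Z$ there is a Borel map $z\mapsto{<_z}$ from $Z$ to the linear orders on $\bbN$ such that $z\in B$ exactly when $<_z$ is a well-order.
\end{enumerate}
An atomless Borel probability measure is Borel isomorphic to Lebesgue measure on $[0,1]$. By (D4), \AxM\ therefore implies that the $\Sig$ subsets of every Polish space are universally measurable.

\section{Feedback values of zero-sum controller-stopper games}\label{sec:main}
Our main result is the following.

\begin{thm}\label{thm:main}
If \AxM\ holds, then $V^F=V$ for all data satisfying Assumption~\ref{ass}.

Moreover, there is a game satisfying Assumption~\ref{ass} with $d=3$, $f=0$, coefficients that depend only on $(t,u)$, and a barrier $\psi(t,\bx)=g(t,\bx(t))$, where $g$ takes values in $\{0,\frac12,1\}$ and
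\begin{align}\label{eq:g-usc}
 \limsup_{(t',z')\to(t,z),\ t'\ge t}g(t',z')\le g(t,z),
\end{align}
for which
\begin{align*}
 V=\inf_{u\in\mcU}\sup_{\tau^F\in\mcT^B}J(u,\tau^F(X^u))=\tfrac34,\qquad V^B=\tfrac12,\qquad
 V^F=\begin{cases}3/4&\text{if \AxM\ holds},\\ 1/2&\text{if \AxM\ fails}.\end{cases}
\end{align*}
Consequently, the following are equivalent: \AxM\ holds; every game satisfying Assumption~\ref{ass} has a value in feedback rules; this particular game has a value in feedback rules.
\end{thm}

The phenomenon is not tied to special dynamics. When $a$ and $\sigma$ depend only on the control, call the model \emph{singular} if there are $e,e'\in U$ such that
\begin{align*}
 \sigma\sigma^\top(e)\ne\sigma\sigma^\top(e')\qquad\text{or}\qquad a(e)-a(e')\notin\operatorname{range}\sigma(e).
\end{align*}
This says that the constant controls $e$ and $e'$ give $X$ mutually singular laws.

\begin{thm}\label{thm:class}
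Suppose that $a$ and $\sigma$ depend only on the control and that $f=0$.
\begin{enumerate}[i)]
 \item If $\sigma\equiv0$ or the model is not singular, then $V^F=V$ for every barrier satisfying Assumption~\ref{ass}.
 \item In all other cases there is such a barrier, with values in $\{0,\frac12,1\}$, for which
 \begin{align*}
  \tfrac23\le\inf_{u\in\mcU}\sup_{\tau^F\in\mcT^B}J(u,\tau^F(X^u))\le V\le\tfrac34,\qquad V^B=\tfrac12,\qquad
  V^F=\begin{cases}V&\text{if \AxM\ holds},\\ 1/2&\text{if \AxM\ fails}.\end{cases}
 \end{align*}
 If $a$ is constant, then $\frac23$ can be replaced by $\frac34$.
\end{enumerate}
\end{thm}

Part \emph{ii)} covers the uncertain volatility model $dX=u\,dW$ with $U=[\underline\sigma,\bar\sigma]$ and $0<\underline\sigma<\bar\sigma$. There $V^F$ is the best worst-case expected payoff of an American option, the quantity that \cite{NutZha} links to the buyer's price for regular payoffs.

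The last theorem gives conditions under which no additional axiom is needed.

\begin{thm}\label{thm:zfc}
Under Assumption~\ref{ass}, $V^S=V$. Furthermore, $V^F=V$ in each of the following cases:
\begin{enumerate}[a)]
 \item $\psi(\cdot,\bx)$ is of Baire class one for each $\bx$ (for instance, right-continuous or upper semicontinuous);
 \item $\psi(t,\cdot)$ is lower semicontinuous for each $t$;
 \item the laws of $X^u$, $u\in\mcU$, are absolutely continuous with respect to one probability measure.
\end{enumerate}
\end{thm}

\subsection{The Markovian game}\label{sec:game}
Fix a Borel isomorphism $j:\mcN^2\times[0,1]\to[0,1]$ and write $j_c:=j(c,\cdot)$. We use the classical construction of a universal pair.

\begin{lem}\label{lem:pair}
There are disjoint $\Sig$ sets $A_1,A_2\subset[0,1]$ such that every pair of disjoint $\Sig$ subsets of $[0,1]$ equals $(j_c^{-1}(A_1),j_c^{-1}(A_2))$ for some $c\in\mcN^2$.
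\end{lem}

\begin{proof}
With $O$ as in (D4), the set $\{(c,z,i)\in\mcN^2\times[0,1]\times\{1,2\}:(c_i,z)\in O\}$ is $\Sig$. By (D3) it contains a $\Sig$ graph $(c,z)\mapsto i(c,z)$ with the same projection. Put $A_i:=j(\{(c,z):i(c,z)=i\})$. If the sections $O_{c_1}$ and $O_{c_2}$ are disjoint, then there is no choice of index at $c=(c_1,c_2)$, so that $j_c^{-1}(A_i)=O_{c_i}$.
\end{proof}

Let $B_i\subset[0,1]^2$ be a coanalytic set whose projection on the first coordinate is $A_i$. By (D1), $[0,1]^2\setminus B_i$ is the projection of a closed set $F_i\subset[0,1]^2\times\mcN$.

For any $t_3<T$ there is a right-continuous surjection $\kappa:[t_3,T)\to\mcN$. Indeed, split $[t_3,T)$ from left to right into half-open intervals of relative lengths $\frac12,\frac14,\ldots$, repeat this inside each interval, and let $\kappa(t)$ be the address of $t$. The map is right-continuous because the cells are open on the right. It is onto because each cell contains the closures of its children. Hence, for $(\alpha,\beta)\in[0,1]^2$,
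\begin{align}\label{eq:scan}
 (\alpha,\beta)\in B_i\iff(\alpha,\beta,\kappa(t))\notin F_i\ \text{ for all }t\in[t_3,T).
\end{align}

The game in Theorem~\ref{thm:main} has $T=5$, $t_3=4$, $U=[0,1]$, $x_0=0$ and
\begin{align}\label{eq:markov}
 dX^1_t=\ett_{(1,2]}(t)u_t\,dt,\qquad dX^2_t=\ett_{(2,3]}(t)\,dW^2_t,\qquad dX^3_t=\ett_{(3,4]}(t)u_t\,dt.
\end{align}
We set $g=\frac12$ for $t\le3$, $g=0$ for $t\in(3,4)\cup\{5\}$, and
\begin{align*}
 g(t,z):=\ett_{[z_2\ge0]}\ett_{F_1}(z_1,z_3,\kappa(t))\vee\ett_{[z_2\le0]}\ett_{F_2}(z_1,z_3,\kappa(t)),\quad t\in[4,5).
\end{align*}
Since the $F_i$ are closed and $\kappa$ is right-continuous, $g$ is Borel and satisfies \eqref{eq:g-usc}.

In words, the controller picks a number $\alpha$, a fair coin picks $i\in\{1,2\}$, and the stopper may then leave with $\frac12$. If he stays, the controller picks $\beta$, and the stopper can collect $1$ exactly when $(\alpha,\beta)\notin B_i$. So he should leave precisely when $\alpha\in A_i$. A stopper who knows the law of $\alpha$ has to recognize $A_i$ only up to a null set, and this is always possible. A feedback rule has to work for all laws at once.

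\section{Proof of Theorems~\ref{thm:main}--\ref{thm:zfc}}\label{sec:proof}
We first build, one control at a time, an $\eps$-optimal strategy. It becomes a feedback rule once a certain family of random variables is aggregated into a function of the state, and \AxM\ makes this possible. For the converse, we turn a good feedback rule into a measurable set separating $A_1$ from $A_2$, and deduce \AxM\ from its existence.

\subsection{An $\eps$-optimal strategy}
Let $S^u$ be the Snell envelope of $G^u$. As in \cite{KarZam,BayYao}, we work with the upper value and modify the control at stopping times. For $q\in\bbT$, put
\begin{align*}
 Y^u_q:=\essinf\{S^{\tilde u}_q:\tilde u\in\mcU,\ \tilde u=u\text{ on }[0,q]\}.
\end{align*}
Then $Y^u_0=V$, $Y^u_T=G^u_T$ and $G^u_q\le Y^u_q\le S^u_q$. In particular, $\sup_{q\in\bbT}|Y^u_q|\in L^2$.

\begin{lem}\label{lem:paste}
\begin{enumerate}[i)]
 \item If $\Gamma\in\mcF_q$ and $u=u'$ on $[0,q]\times\Gamma$, then $Y^u_q=Y^{u'}_q$ on $\Gamma$.
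 \item Let $u\in\mcU$, $\delta>0$, and let $\varsigma$ be a stopping time valued in some $\bbT_n$. There is a control $\tilde u$, equal to $u$ on $[0,\varsigma]$, such that $S^{\tilde u}_\varsigma\le Y^u_\varsigma+\delta$ and $S^{\tilde u}_r\ge Y^u_r$ on $\{r\le\varsigma\}$ for all $r\in\bbT$.
\end{enumerate}
\end{lem}

\begin{proof}
By Proposition~\ref{prop:sde}.iii), two controls that agree on $[0,T]\times\Gamma$, with $\Gamma\in\mcF_q$, have the same $S_q$ on $\Gamma$. Attaching the same continuations on $(q,T]$ to $u$ and $u'$ gives \emph{i)}.

For $q\in\bbT_n$, write $Y^u_q=\inf_kS^{u^{q,k}}_q$ with $u^{q,k}=u$ on $[0,q]$. Let $k(q)$ be the first $k$ such that $S^{u^{q,k}}_q\le Y^u_q+\delta$. Let $\tilde u$ follow $u$ up to $\varsigma$ and, on the set $\{\varsigma=q,\,k(q)=k\}\in\mcF_q$, follow $u^{q,k}$ afterwards. This gives the first inequality. The second follows from $S^{\tilde u}_r\ge Y^{\tilde u}_r$ and \emph{i)}.
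\end{proof}

\begin{prop}\label{prop:hit}
For $\eps>0$ and $u\in\mcU$, let
\begin{align*}
 \theta^u:=\inf\{t\in[0,T]:Y^u_*(t)\le G^u_t+\eps\}.
\end{align*}
Then $\theta^u\in\mcT$, the infimum is a.s.\ attained, and $J(u,\theta^u)\ge V-\eps$.
\end{prop}

\begin{proof}
We drop the superscript $u$. The set defining $\theta$ is progressive and contains $T$, so $\theta\in\mcT$. Let $N$ be the continuous martingale $N_t:=\E[G_\theta|\mcF_t]+\eps$, for which $N_\theta=G_\theta+\eps$. We claim that
\begin{align}\label{eq:claim}
 Y_0\le N_0\qquad\text{and}\qquad Y_q\le N_q\ \text{ on }\{q<\theta\},\quad\forall q\in\bbT.
\end{align}
The first inequality says that $V\le J(u,\theta)+\eps$. Letting $q\uparrow\theta$ in the second, and using the first on $\{\theta=0\}$, gives $Y_*(\theta)\le N_\theta$, so that the infimum is attained.

To prove \eqref{eq:claim}, fix $\delta>0$, $q\in\bbT$ and $\Gamma\in\mcF_q$, where either $\Gamma\subset\{q<\theta\}$ or $(q,\Gamma)=(0,\Omega)$.

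\medskip

\textbf{Step 1:} We choose the times at which to modify the control. Pathwise, take $t_k\ge\theta$ with $t_k\to\theta$ and $Y_*(t_k)\le G_{t_k}+\eps$. Then take $r_k\in\bbT\cap(t_k-\frac1k,t_k]$ with $Y_{r_k}\le G_{t_k}+\eps+\frac1k$. We have $r_k\to\theta$ and, by right upper semicontinuity, $\limsup_kY_{r_k}\le N_\theta$. As $N$ is continuous, on $\Gamma$ the set
\begin{align*}
 \mcE:=\{r\in\bbT\cap[q,T]:Y_r\le N_r+\delta\}
\end{align*}
contains $r_k$ for all large $k$. The stopping times $\varsigma_n:=\min(\mcE\cap\bbT_n)\wedge T$ decrease to a stopping time $\varsigma\ge q$, and
\begin{align}\label{eq:step1}
 \varsigma\le\theta\qquad\text{and}\qquad\limsup_nY_{\varsigma_n}\le N_\varsigma+\delta\qquad\text{on }\Gamma.
\end{align}

\textbf{Step 2:} We show that stopping before $\theta\wedge\varsigma_n$ is useless against the modified control. Let $u^n$ be given by Lemma~\ref{lem:paste}.ii) for $\varsigma_n$ and $\delta$. Write $G^n$ and $S^n$ for its reward and Snell envelope, and let $M$ be the corresponding martingale in \eqref{eq:mertens}. We have $M_r\ge Y_r$ for $r\in\bbT\cap[q,\varsigma_n]$, so by continuity $M\ge Y_*$ on $[q,\varsigma_n]$. Since $G^n=G$ on $[0,\varsigma_n]$, it follows that $M>G^n+\eps$ on $[q,\theta\wedge\varsigma_n)$. Thus, for each stopping time $\tau\ge q$,
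\begin{align*}
 \E[\ett_\Gamma G^n_\tau]\le\E[\ett_\Gamma S^n_q]-\eps\,\Prob[\Gamma\cap\{\tau<\theta\wedge\varsigma_n\}].
\end{align*}
The supremum of the left-hand side over $\tau$ is $\E[\ett_\Gamma S^n_q]$. Along a maximizing sequence the probability on the right therefore tends to zero. As $\sup_t|G^n_t|$ is integrable, the supremum is unchanged if we require $\tau\ge\theta\wedge\varsigma_n$.

For such a $\tau$, we have $\theta\le\tau$ on $\{\tau<\varsigma_n\}$. On $\{\tau\ge\varsigma_n\}$ we have $\E[G^n_\tau|\mcF_{\varsigma_n}]\le S^n_{\varsigma_n}\le Y_{\varsigma_n}+\delta$. With $\sup\emptyset=-\infty$, we obtain
\begin{align}\label{eq:step2}
 \E[\ett_\Gamma Y_q]\le\E[\ett_\Gamma S^n_q]\le\E\Big[\ett_\Gamma\Big((Y_{\varsigma_n}+\delta)\vee\sup_{\theta\le t<\varsigma_n}G_t\Big)\Big].
\end{align}

\textbf{Step 3:} We let $n\to\infty$. On $\{\varsigma<\theta\}$ the inner supremum in \eqref{eq:step2} is eventually over the empty set. On $\{\varsigma=\theta\}$ its upper limit is at most $G_\theta\le N_\varsigma$. By \eqref{eq:step1} and Fatou's lemma,
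\begin{align*}
 \E[\ett_\Gamma Y_q]\le\E[\ett_\Gamma N_\varsigma]+2\delta=\E[\ett_\Gamma N_q]+2\delta.
\end{align*}
Since $\delta$ and $\Gamma$ were arbitrary, \eqref{eq:claim} follows.
\end{proof}

\subsection{Aggregation}
We say that the game \emph{aggregates} if for each $q\in\bbT$ there is a universally measurable function $w(q,\cdot):\bfC^d\to\R$, depending only on the path up to time $q$, such that
\begin{align}\label{eq:agg}
 Y^u_q=L^u_q+w(q,X^u),\quad\Prob\text{-a.s.},\quad\forall u\in\mcU.
\end{align}

\begin{lem}\label{lem:agg-rule}
If the game aggregates, then $V^F=V$.
\end{lem}

\begin{proof}
Let $\tau^F(\bx)$ be the least $t$ such that $w(\cdot,\bx)_*(t)\le\psi(t,\bx)+\eps$, and let $\tau^F(\bx):=T$ if there is no least such $t$. This map is non-anticipative. To see that it is universally measurable, consider the Borel set
\begin{align*}
 H:=\{(t,\bx,y)\in[0,T]\times\bfC^d\times\R^\bbT:y_*(t)\le\psi(t,\bx)+\eps\text{ or }t=T\}.
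\end{align*}
Its debut $\vartheta(\bx,y):=\inf\{t:(t,\bx,y)\in H\}$ is universally measurable, since each set $\{\vartheta<s\}$ is analytic. So is the function that equals $\vartheta$ where $(\vartheta,\bx,y)\in H$ and $T$ elsewhere. Composing this function with $\bx\mapsto(\bx,w(\cdot,\bx))$ gives $\tau^F$.

Since $L^u$ is continuous, \eqref{eq:agg} and the attainment in Proposition~\ref{prop:hit} yield $\tau^F(X^u)=\theta^u$ a.s.\ for every $u$. Hence $V^F\ge V-\eps$.
\end{proof}

Fix $q\in\bbT$. For $\bx\in\bfC^d$, $\nu\in\mcU^q$ and $\tau\in\mcT^q$, define
\begin{align*}
 J_q(\bx,\nu,\tau):=\E[G^{q,\bx;\nu}_\tau],\qquad R(\bx,\nu):=\sup_{\tau\in\mcT^q}J_q(\bx,\nu,\tau),\qquad v(\bx):=\inf_{\nu\in\mcU^q}R(\bx,\nu).
\end{align*}
These are finite and depend on $\bx$ only through $\bx(\cdot\wedge q)$. By Proposition~\ref{prop:sde}, the law of $(\tau,X^{q,\bx;\nu},L^{q,\bx;\nu})$ depends continuously on $(\bx,\nu,\tau)$. Hence $J_q$ is Borel, as one sees by truncating the integrand. It follows that, for each $b\in\R$,
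\begin{align}\label{eq:complexity}
 \{R>b\}\text{ is analytic},\qquad\{R<b\}\text{ is coanalytic},\qquad\{v<b\}\text{ is }\Sig.
\end{align}

Split $\omega=(\omega',\omega'')$ into the path up to time $q$ and the increments after $q$. Freezing $\omega'$ identifies the restriction of $u\in\mcU$ to $[q,T]$ with a measurable map $\omega'\mapsto u(\omega')\in\mcU^q$. It likewise identifies a stopping time $\tau\ge q$ with a measurable map $\omega'\mapsto\tau(\omega')\in\mcT^q$. All measurable maps arise in this way. Indeed, the correspondences are clear for countably valued maps, these are dense on both sides, and by Fubini's theorem the correspondences are $L^1$-isometries between complete spaces. The pseudo-Markov property of controlled SDEs (cf.\ \cite{CTT}) reads
\begin{align*}
 \E[G^u_\tau|\mcF_q]=L^u_q+J_q(X^u,u(\omega'),\tau(\omega')),\quad\Prob\text{-a.s.}
\end{align*}
Since $J_q$ is Borel, (D2) provides universally measurable selections of $\delta$-optimal stopping times for $R$. Consequently,
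\begin{align}\label{eq:SR}
 S^u_q=L^u_q+R(X^u,u(\omega')),\quad\Prob\text{-a.s.}
\end{align}

\begin{lem}\label{lem:borel}
In cases a) and b) of Theorem~\ref{thm:zfc}, the function $R$ is Borel.
\end{lem}

\begin{proof}
In case \emph{b)}, Proposition~\ref{prop:sde} and Fatou's lemma show that $J_q(\cdot,\cdot,\tau)$ is lower semicontinuous for each $\tau$. Hence so is $R$.

In case \emph{a)} we use the martingale duality of \cite{DavKar,Rog}. Let $(M^k)$ be dense among the square integrable $\bbF^q$-martingales that vanish at $q$. Optional sampling, \eqref{eq:mertens} in the filtration $\bbF^q$, and Doob's inequality give
\begin{align*}
 R(\bx,\nu)=\inf_k\E\big[\Psi(X^{q,\bx;\nu},L^{q,\bx;\nu}-M^k)\big],\qquad\Psi(\bx,y):=\sup_{s\in[q,T]}(\psi(s,\bx)+y(s)).
\end{align*}
For continuous $y$, the function $\psi(\cdot,\bx)+y$ is of Baire class one, so the sets $\{s:\psi(s,\bx)+y(s)>b\}$ are $\sigma$-compact. By (D5), $\Psi$ is Borel. The law of its argument depends continuously on $(\bx,\nu)$, and the claim follows.
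\end{proof}

\begin{prop}\label{prop:agg}
The game aggregates if \AxM\ holds, and also in each of the cases a)--c) of Theorem~\ref{thm:zfc}.
\end{prop}

\begin{proof}
Suppose first that \AxM\ holds. By \eqref{eq:complexity}, $v$ is universally measurable. For rational $b$, (D3) gives a map $\varphi_b:\{v<b\}\to\mcU^q$ with coanalytic graph such that $R(\bx,\varphi_b(\bx))<b$. Preimages of Borel sets under $\varphi_b$ are $\Sig$, so $\varphi_b$ is universally measurable. In cases \emph{a)} and \emph{b)} the same conclusions follow from Lemma~\ref{lem:borel} and (D2).

Given $\delta>0$, let $b(\bx)$ be the first rational in $(v(\bx),v(\bx)+\delta)$ in a fixed enumeration, and put $\varphi(\bx):=\varphi_{b(\bx)}(\bx)$. Let $\tilde u$ follow $u$ up to $q$ and $\varphi(X^u_{\cdot\wedge q})$ afterwards. By \eqref{eq:SR},
\begin{align*}
 Y^u_q\le S^{\tilde u}_q\le L^u_q+v(X^u)+\delta.
\end{align*}
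On the other hand, \eqref{eq:SR} gives $Y^u_q\ge L^u_q+v(X^u)$. So \eqref{eq:agg} holds with $w(q,\cdot)=v$.

In case \emph{c)}, let $\mu$ be a probability measure that dominates the laws of all the $X^u_{\cdot\wedge q}$. Let $y$ be a Borel version of the $\mu$-essential infimum of the functions $\bx\mapsto R(\bx,\varphi(\bx))$, taken over all Borel maps $\varphi:\bfC^d\to\mcU^q$, and set $w(q,\bx):=y(\bx(\cdot\wedge q))$. Splicing countably many maps gives a $\varphi$ with $R(\cdot,\varphi(\cdot))\le y+\delta$, $\mu$-a.e. As above, this yields ``$\le$'' in \eqref{eq:agg}.

If ``$\ge$'' failed, then by \eqref{eq:SR} there would be a control $\tilde u$ for which the law of $(X^{\tilde u}_{\cdot\wedge q},\tilde u(\omega'))$ charges the set $\{(\bx,\nu):R(\bx,\nu)<y(\bx)\}$. This set is universally measurable, so the law would charge one of its compact subsets $K$. The projection of $K$ then has positive $\mu$-measure. A selection from $K$, modified on a $\mu$-null set so as to be Borel, contradicts the definition of $y$.
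\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zfc}]
If $u=\tilde u$ on $[0,s]$, then the sets defining $\theta^u$ and $\theta^{\tilde u}$ a.s.\ agree on $[0,s]$. Both infima are attained, so $\{\theta^u\le s\}=\{\theta^{\tilde u}\le s\}$ up to a null set. Thus $u\mapsto\theta^u$ belongs to $\mcT^S$, and $V^S=V$ by Proposition~\ref{prop:hit}. The remaining statements follow from Lemma~\ref{lem:agg-rule} and Proposition~\ref{prop:agg}.
\end{proof}

\subsection{Separation of $\Sig$ sets}
The next lemma adapts Ulam's matrix argument \cite{Ulam}. It may be known to set theorists, and we include a proof.

\begin{lem}\label{lem:ulam}
If any two disjoint $\Sig$ subsets of $[0,1]$ can be separated by a Lebesgue measurable set, then \AxM\ holds.
\end{lem}

\begin{proof}
Suppose that $A\subset[0,1]$ is $\Sig$ and not measurable. By (D3), $A=\pi(B)$, where $B\subset[0,1]\times\mcN$ is coanalytic and the projection $\pi$ is injective on $B$. Take orders $<_z$ for $B$ as in (D6).

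For $n\in\bbN$ and a countable ordinal $\gamma$, let $P_{n,\gamma}$ be the set of $z$ for which the $<_z$-predecessors of $n$ form a well-order of type $\gamma$. Thus $z\in P_{n,\gamma}$ exactly when each predecessor of $n$ has some type $\gamma'<\gamma$ and each $\gamma'<\gamma$ occurs. By transfinite induction, $P_{n,\gamma}$ is Borel. The sets
\begin{align*}
 D_{n,\gamma}:=\pi(B\cap P_{n,\gamma})
\end{align*}
are therefore $\Sig$. For fixed $n$ they are pairwise disjoint, because $\pi$ is injective on $B$.

For fixed $\gamma$, we have
\begin{align*}
 A\setminus\bigcup_nD_{n,\gamma}=\pi\Big(\bigcap_n\bigcup_{\gamma'<\gamma}P_{n,\gamma'}\Big).
\end{align*}
This set is analytic and hence measurable. As $A$ is not measurable, some $D_{n,\gamma}$ has positive outer measure. There are uncountably many $\gamma$, so we can find $n$, $k$ and distinct $\gamma_1,\ldots,\gamma_k$ such that each $D_{n,\gamma_i}$ has outer measure greater than $1/k$.

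By hypothesis, any two of these $k$ sets are separated by a measurable set. Taking finite intersections of the separating sets and their complements gives $k$ disjoint measurable subsets of $[0,1]$, each of measure greater than $1/k$. This is impossible.
\end{proof}

\subsection{Test games}
We isolate the features of the dynamics that the game in Section~\ref{sec:game} uses.

\begin{defn}
A \emph{test with bias} $p<1$ consists of times $0<t_1<t_2<t_3<T$ and maps $\xi:\bfC^d\to[0,1]$, $\iota:\bfC^d\to\{0,1,2\}$ and $\eta:\bfC^d\to[0,1]$. These are measurable for $\mcC_{t_1}$, $\mcC_{t_2}$ and $\mcC_{t_3}$, respectively, and have the following properties.
\begin{enumerate}[(T1)]
 \item $\Prob[\iota(X^u)=i\,|\,\mcF_{t_1}]\le p$ for all $u\in\mcU$ and $i=1,2$.
 \item There are deterministic controls $u^{\alpha,\beta}$, $(\alpha,\beta)\in[0,1]^2$, under which $\xi=\alpha$ and $\eta=\beta$ a.s., and $\Prob[\iota=1]=\Prob[\iota=2]=\frac12$. On $[0,t_2]$ they do not depend on $\beta$, and $\alpha\mapsto u^{\alpha,0}$ is continuous into $\mcU$.
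\end{enumerate}
The \emph{test barrier} equals $\frac12$ on $[0,t_2]$ and $0$ on $(t_2,t_3)\cup\{T\}$. For $t\in[t_3,T)$ it equals $1$ if $\iota=0$, and $\ett_{F_\iota}(\xi,\eta,\kappa(t))$ otherwise.
\end{defn}

The test barrier satisfies Assumption~\ref{ass}, since the $F_i$ are closed and $\kappa$ is right-continuous.

\begin{prop}\label{prop:test}
For a test barrier with bias $p$, and $f=0$, we have
\begin{align*}
 1-\tfrac p2\le\inf_{u\in\mcU}\sup_{\tau^F\in\mcT^B}J(u,\tau^F(X^u))\le V\le\tfrac34\qquad\text{and}\qquad V^B=\tfrac12.
\end{align*}
If \AxM\ fails, then also $V^F=\frac12$.
\end{prop}

\begin{proof}
\textbf{Step 1:} We bound the upper values. The set $B_1$ is non-empty. If $(\alpha,\beta)\in B_1$, then under $u^{\alpha,\beta}$ the barrier never exceeds $\frac12$ on $\{\iota=1\}$, by \eqref{eq:scan}. Hence $V\le\frac34$.

Now fix any $u\in\mcU$, and write $\xi,\iota,\eta$ for the values at $X^u$. For $i=1,2$, let $\mu_i:=\Prob[(\xi,\eta)\in\cdot\,,\,\iota=i]$. As $B_i$ is $\mu_i$-measurable, it contains a $\sigma$-compact set $K_i$ with $\mu_i(B_i\setminus K_i)=0$. The projection $E_i$ of $K_i$ on the first coordinate is a Borel subset of $A_i$. In particular, $E_1\cap E_2=\emptyset$. By \eqref{eq:scan} and (D2), there is a Borel map $h_i:[0,1]^2\to[t_3,T)$ such that $(\alpha,\beta,\kappa(h_i(\alpha,\beta)))\in F_i$ for $\mu_i$-a.e.\ $(\alpha,\beta)\notin B_i$. The rule
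\begin{align*}
 \tau^F:=\begin{cases}t_2&\text{if }\iota=i\in\{1,2\}\text{ and }\xi\in E_i,\\ h_i(\xi,\eta)&\text{if }\iota=i\in\{1,2\}\text{ and }\xi\notin E_i,\\ t_3&\text{if }\iota=0\end{cases}
\end{align*}
belongs to $\mcT^B$. In the second case $(\xi,\eta)\notin K_i$, so a.s.\ $(\xi,\eta)\notin B_i$. The reward is thus $\frac12$ in the first case and a.s.\ $1$ in the other two. By (T1),
\begin{align*}
 J(u,\tau^F(X^u))=1-\tfrac12\sum_{i=1}^2\Prob[\iota=i,\,\xi\in E_i]\ge1-\tfrac p2\sum_{i=1}^2\Prob[\xi\in E_i]\ge1-\tfrac p2.
\end{align*}

\textbf{Step 2:} We compute the lower values. Stopping at once gives $V^B\ge\frac12$. Suppose that $\tau^F\in\mcT^F$ earns more than $\frac12$ against every control. Write $X^{\alpha,\beta}$ for the state under $u^{\alpha,\beta}$, and let
\begin{align*}
 p_i(\alpha):=\Prob\big[\tau^F(X^{\alpha,0})\le t_2\,\big|\,\iota(X^{\alpha,0})=i\big],\quad i=1,2.
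\end{align*}
By (T2) and non-anticipativity, these probabilities are unchanged if $X^{\alpha,0}$ is replaced by $X^{\alpha,\beta}$.

For $\alpha\in A_1$, choose $\beta$ with $(\alpha,\beta)\in B_1$. On $\{\iota=1\}$ the barrier vanishes after $t_2$, and so
\begin{align*}
 \tfrac12<J(u^{\alpha,\beta},\tau^F(X^{\alpha,\beta}))\le\tfrac14p_1(\alpha)+\tfrac14p_2(\alpha)+\tfrac12(1-p_2(\alpha))=\tfrac12+\tfrac14(p_1(\alpha)-p_2(\alpha)).
\end{align*}
Thus $p_1>p_2$ on $A_1$. By symmetry, $p_1<p_2$ on $A_2$. The set $E:=\{p_1>p_2\}$ therefore separates $A_1$ from $A_2$. By Lemma~\ref{lem:pair}, any two disjoint $\Sig$ subsets of $[0,1]$ are separated by one of the sets $j_c^{-1}(E)$.

The law of $X^{\alpha,0}$ is continuous in $\alpha$. If $\tau^F$ were Borel, then $E$ would be Borel. This is absurd, as no Borel set separates a non-Borel analytic set from its complement. Hence $V^B=\frac12$. In general $E$ is universally measurable by (D1), so each $j_c^{-1}(E)$ is Lebesgue measurable, and Lemma~\ref{lem:ulam} gives \AxM. So $V^F>\frac12$ implies \AxM.
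\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assertion follows from Lemma~\ref{lem:agg-rule} and Proposition~\ref{prop:agg}.

For the dynamics \eqref{eq:markov}, take $(t_1,t_2,t_3)=(2,3,4)$. Let $\xi$ and $\eta$ be $\bx^1(2)$ and $\bx^3(4)$, truncated to $[0,1]$. Let $\iota=1$ if $\bx^2(3)>0$ and $\iota=2$ otherwise. With $u^{\alpha,\beta}:=\alpha\ett_{[0,3]}+\beta\ett_{(3,5]}$, this is a test with bias $\frac12$. Under every control, the state is constant after time $4$ and $X^2_3\ne0$ a.s. Hence $g(\cdot,X^u_\cdot)$ a.s.\ coincides with the test barrier along $X^u$. The stated values now follow from Proposition~\ref{prop:test} and the first assertion.

Finally, in this game the upper value over $\mcT^F$ lies between the upper value over $\mcT^B$ and $V$, and so equals $\frac34$. This gives the equivalences.
\end{proof}

\begin{rem}
The conclusion for the Markovian game does not depend on our having asked for universal measurability. Let $\tau^F$ be any non-anticipative map such that $\tau^F(X^u)$ is a random variable for every $u$, which is the least one needs to define the game. The coordinate $W^1$ does not enter \eqref{eq:markov}. For $c\in\mcN^2$, the controller may therefore play the constant $j_c(\Phi(W^1_1))$ on $(1,2]$, where $\Phi$ is the standard normal distribution function. Fubini's theorem then shows that $p_i\circ j_c$ is Lebesgue measurable, which is all that Step~2 needed to deduce \AxM. If \AxM\ fails, no such map guarantees more than $\frac12$.
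\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
\emph{i)} Suppose that $\sigma\equiv0$, and let $V_0$ be the infimum of $\sup_t\psi(t,X^u)$ over deterministic controls. Then $V\le V_0$. Every controlled trajectory is a trajectory of some deterministic control, so along it the set $\{t:\psi\ge V_0-\eps\}$ is non-empty. By right upper semicontinuity this set has a least element. Stopping there defines a rule in $\mcT^F$, as in Lemma~\ref{lem:agg-rule}. Hence $V^F\ge V_0-\eps$.

Suppose instead that the model is not singular, and fix $e_0\in U$. Then $\sigma\sigma^\top$ is a constant matrix $\Sigma$, and $a(e)-a(e_0)=\sigma(e)\lambda(e)$ for the bounded function $\lambda:=\sigma^\top\Sigma^+(a-a(e_0))$, where $\Sigma^+$ is the pseudo-inverse. By the theorems of Girsanov and L\'evy, the law of each $X^u$ is equivalent to that of a Brownian motion started at $x_0$ with drift $a(e_0)$ and covariance $\Sigma$. Theorem~\ref{thm:zfc}.c) applies.

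\medskip

\emph{ii)} By Theorem~\ref{thm:main} and Proposition~\ref{prop:test}, it suffices to construct a test with bias $\frac23$, and one with bias $\frac12$ when $a$ is constant.

For $\ell\in\R^d$ and $s<t$, let $[\ell\cdot\bx]_{s,t}$ be the upper limit of the sums of squared increments of $\ell\cdot\bx$ along the dyadic partitions of $[s,t]$. This is $\mcC_t$-measurable. The coefficients are bounded, so for $\bx=X^u$ the sums converge in $L^2$ at a geometric rate, and hence a.s., to $\int_s^t|\sigma(u_r)^\top\ell|^2dr$.

We claim that there are a non-constant continuous function $\phi:U\to\R$ and $\mcC_t$-measurable functionals $Q_{s,t}$ such that
\begin{align*}
 Q_{s,t}(X^u)=\int_s^t\phi(u_r)dr,\quad\Prob\text{-a.s.},\quad\forall u\in\mcU.
\end{align*}
If $\sigma\sigma^\top$ is not constant, choose $\ell$ so that $\phi:=|\sigma^\top\ell|^2$ is not constant, and let $Q_{s,t}(\bx):=[\ell\cdot\bx]_{s,t}$. If $\sigma\sigma^\top\equiv\Sigma$, singularity gives an $\ell\in\ker\Sigma$ for which $\phi:=\ell\cdot a$ is not constant. We then let $Q_{s,t}(\bx):=\ell\cdot(\bx(t)-\bx(s))$.

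After an affine change we may assume that $\phi$ has minimum $\phi(e_-)=0$ and maximum $\phi(e_+)=1$. Let $\xi$ and $\eta$ be $Q_{0,t_1}/t_1$ and $Q_{t_2,t_3}/(t_3-t_2)$, truncated to $[0,1]$.

To define $\iota$, choose $\ell'$ with $\chi:=\max_U|\sigma^\top\ell'|^2>0$, and let the maximum be attained at $e_0$. Put $h:=t_2-t_1$ and
\begin{align*}
 Z(\bx):=\ell'\cdot\big(\bx(t_2)-\bx(t_1)-h\,a(e_0)\big).
\end{align*}
Let $\iota=0$ if $[\ell'\cdot\bx]_{t_1,t_2}\ne\chi h$. Otherwise let $\iota=1$ if $Z>0$ and $\iota=2$ if $Z\le0$.

Let $u^{\alpha,\beta}$ equal $e_0$ on $(t_1,t_2]$. Let it equal $e_+$ on the initial fraction $\alpha$ of $[0,t_1]$ and on the initial fraction $\beta$ of $(t_2,t_3]$, and $e_-$ elsewhere. Then (T2) holds.

For (T1), fix $u\in\mcU$. Put $\zeta_r:=\sigma(u_r)^\top\ell'$ if this vector has squared length $\chi$, and $\zeta_r:=\sigma(e_0)^\top\ell'$ otherwise. By L\'evy's theorem, $Z':=\int_{t_1}^{t_2}\zeta_r\cdot dW_r$ is centered Gaussian with variance $\chi h$ and independent of $\mcF_{t_1}$. On $\{\iota(X^u)\ne0\}$ we have $\zeta=\sigma(u)^\top\ell'$ a.e.\ on $[t_1,t_2]$. On that set, therefore, $|Z(X^u)-Z'|\le kh$ a.s., where $k:=\max_U|\ell'\cdot(a-a(e_0))|$. It follows that
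\begin{align*}
 \Prob[\iota(X^u)=i\,|\,\mcF_{t_1}]\le\Phi\big(k\sqrt{h/\chi}\big),\quad i=1,2.
\end{align*}
The right-hand side is at most $\frac23$ if we choose $h$ small enough, and it equals $\frac12$ if $a$ is constant.
\end{proof}

\end{document}
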